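# The Price of Sensor Failures in Submodular Observation Selection

Claude

*Autonomous unpublished manuscript*

**Keywords:** Observation Selection; Submodular Functions; Sensor Failures; Bicriterion Approximation; Hardness of Approximation

## Abstract

A sensor placement should remain informative when some of its sensors fail. We ask how many sensors an efficient algorithm needs in order to match the best placement of $k$ sensors, when an adversary disables $\tau$ of them. Suppose that the objective is integral and submodular, and that the best single sensor is worth $\Delta$. Without failures, the answer is about $k\ln\Delta$. We show that with one failure it is $(2+o(1))\,k\ln\Delta$, and that the constant 2 is optimal. With two failures, the best factor that depends only on $\Delta$ jumps to $\Theta(\Delta)$. When $\Delta$ and $k$ are polynomially related, we determine the optimal factor for every fixed $\tau\ge1$: it is asymptotically

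$$\ln\Delta+\ln\min\{\Delta,k\}+(\tau-1)\ln k .$$

These lower bounds assume NP ≠ RP. When $\tau$ is unbounded, we show unconditionally that the best factor in terms of $\tau$ and $\Delta$ attainable with polynomially many function evaluations is $\Theta(\tau\Delta)$.

## 1 Introduction

Sensors break, and sometimes they are sabotaged. Krause et al. (2008) proposed to judge a placement by the utility that remains after the worst failure of $\tau$ sensors. Their SATURATE algorithm matches the best placement of $k$ sensors by using $\alpha k$ sensors, for a logarithmic factor $\alpha$.

SATURATE applies to any collection of submodular objectives, and for arbitrary collections its guarantee is optimal. Failure scenarios are not arbitrary, however, since they all come from a single function. Krause et al. exploit this in their Section 6.5.1. For one failure, they reduce $\alpha$ to roughly $\ln\Delta+\ln k$, where $\Delta$ is the largest value of a single sensor. Without failures, the greedy algorithm needs only $\alpha=1+\ln\Delta$, whatever the budget (Wolsey, 1982).

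This leaves a natural question. *Is the dependence on the budget necessary, and how much does each further failure cost?* We answer it as follows.

- For one failure, the dependence on the budget can be removed. We obtain $\alpha=2+2\ln\Delta$, and we prove that the leading constant cannot be improved.
- For two or more failures, no logarithmic guarantee is independent of the budget. A factor of about $\Delta/12$ is NP-hard, while $(\tau+1)\Delta$ is easy to achieve.
- For every fixed $\tau$, we give an algorithm and a hardness result that agree up to lower-order terms when $\Delta$ and $k$ are polynomially related. Each failure after the first adds $\ln k$ to the factor.
- We show that beating $(\tau+1)\Delta$ by a factor of 48 takes $(k/4\tau)^{\Omega(\tau)}$ function evaluations.

The algorithms are short refinements of known ones. The main work lies in the lower bounds, which pack many covering constraints into one submodular function while keeping every sensor's value small.

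Section 2 states the problem, and Section 3 treats the hardness of two failures. Section 4 gives the algorithms, and Section 5 the matching lower bound. Section 6 covers extensions, Section 7 discusses related work, and Section 8 concludes. All proofs are in the Appendix.

## 2 Observation Selection with Sensor Failures

### 2.1 Submodular Objectives

Let $V$ be a set of $n$ possible sensors. Throughout, an *objective* is a function $F:2^V\to\mathbb Z$ that is normalized ($F(\emptyset)=0$), monotonic and submodular:

$$F(A\cup A')+F(A\cap A')\le F(A)+F(A').$$

We write $\Delta=\max_sF(\{s\})$ and assume $\Delta\ge1$. We abbreviate $A\cup\{s\}$ by $A+s$, $A\setminus\{s\}$ by $A-s$, and $\max\{x,0\}$ by $x_+$.

It is often easier to work with the utility that is still missing. A function is *supermodular* if its negative is submodular.

**Definition 1** *A* deficit function *on $V$ is an integral, nonincreasing, supermodular function $D$ with $D(V)=0$.*

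If $D$ is a deficit function, then $D(\emptyset)-D$ is an objective.

### 2.2 The Size Factor

Given integers $0\le\tau<k$, define

$$F_\tau(A)=\min_{|B|\le\tau}F(A\setminus B),\qquad \mathrm{OPT}=\max_{|A|\le k}F_\tau(A).$$

Note that $\mathrm{OPT}\le k\Delta$.

**Definition 2** *An algorithm has* size factor *$\alpha$ if it returns a set $A$ with $F_\tau(A)\ge\mathrm{OPT}$ and $|A|\le\alpha k$. A randomized algorithm must do so with probability at least $2/3$.*

Our algorithms access $F$ only by evaluating it. The hard instances of Sections 3 and 5 are given by explicit formulas that can be evaluated in polynomial time.

## 3 Hardness of Tolerating Two Failures

One might expect a factor $O(\log\Delta)$ for any number of failures. Suppose, for example, that $F$ counts covered points and that all points must stay covered. Then each point must be covered $\tau+1$ times, and Wolsey's theorem gives the factor $1+\ln\Delta$ for every $\tau$. For general objectives, this expectation fails as soon as $\tau=2$.

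**Theorem 3** *Fix integers $\tau\ge2$ and $\Delta_0\ge17$. Unless* P = NP*, no deterministic polynomial-time algorithm has size factor $(\Delta_0-5)/12$ on all instances with $\Delta\le\Delta_0$.*

The idea is to add special sensors, called *switches*. Disabling a particular set of $\tau$ switches, called an *address*, activates a covering constraint on the other sensors. Already for $\tau=2$, there are quadratically many addresses.

Summing one penalty per address would make each switch very valuable. Instead, we charge the individual penalties only when exactly $\tau$ switches are missing. When more are missing, a coarse function with small slopes takes over. We state the construction in general form, because Section 5 uses it as well.

A *switching system* for $\tau\ge1$ consists of the following data.

- A set $X$ of ordinary sensors, partitioned into *blocks* $X_1,\dots,X_J$.
- A set $H$ of at least $\tau+2$ switches, partitioned into $H_1,\dots,H_J$ and a possibly empty *pool* $P$.
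- For each $j$, an objective $r_j:2^X\to\{0,\dots,\kappa_1\}$ that depends only on the sensors in $X_j$. For $B\subseteq H$, let $r_B=\sum_{j:\,B\cap H_j\ne\emptyset}r_j$.
- A family of addresses. Each address is a $\tau$-subset $B\subseteq H$ that meets at most two of the sets $H_j$. It carries a nonincreasing penalty $f_B:2^X\to\{0,\dots,\kappa_2\}$.
- A deficit function $d$ on $X$ with $d(\emptyset)-d(\{s\})\le\kappa_3$ for all $s\in X$.

Here $\kappa_1,\kappa_2,\kappa_3$ are nonnegative integers. For every address $B$, we require that

- **(S1)** $d+f_B$ is supermodular, and
- **(S2)** $r_B+f_B$ is nondecreasing.

We call $R\subseteq X$ *feasible* if $d(R)=0$ and $f_B(R)=0$ for every address $B$.

**Lemma 4** *For every switching system, there is an explicit objective $F$ on $V=X\cup H$ with*

$$\Delta\le3\kappa_1+2\kappa_2+\kappa_3,$$

*such that $R\subseteq X$ is feasible if and only if $F_\tau(R\cup H)=F(V)$.*

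The bound on $\Delta$ does not depend on the number of addresses. To prove Theorem 3, we let the blocks hold the labels of a Label Cover instance, and we drop all constraints on a block once it holds $q$ labels. Then $\Delta=O(q)$, however large the alphabet is.

## 4 Saturation with a Warm Start

Theorem 3 is tight up to a constant for fixed $\tau$, by a standard layering argument (*cf.,* Nagamochi and Ibaraki, 1992; Bentert et al., 2025).

**Proposition 5** *The size factor $(\tau+1)\Delta$ can be achieved with $O((\tau+1)n)$ function evaluations.*

We now turn to logarithmic factors, and assume $\tau\ge1$. Let $\ell$ be the least positive integer with

$$\ell\ge3+2\ln\Delta+\tau\ln(\ell k),$$

and let $k'=\ell k$. For fixed $\tau$, we have $\ell=O(\log(k\Delta))$. For an integer target $c$ and a set $A$ with $|A|\le k'$, define

$$D_c(A)=(c-F(A))_+,\qquad \Phi_c(A)=\sum_{B\subseteq A,\ |B|\le\tau}\binom{k'-|A|}{\tau-|B|}D_c(A\setminus B).$$

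Up to an affine transformation, $\Phi_c$ is the modified objective of Krause et al. (2008, Section 6.5.1), written for $\tau$ failures. Minimizing it greedily from the empty set gives the factor

$$\alpha_{\rm cold}=1+\ln\Delta+\tau\ln k'.$$

Alternatively, we can first reach the target $c$ while ignoring failures. The sensors chosen in this phase share a total value of $c$, so a typical failure destroys only a small part of it. The second phase therefore starts from a much smaller value of $\Phi_c$, and the factor becomes

$$\alpha_{\rm warm}=2+2\ln\Delta+(\tau-1)\ln k'.$$

Let $\alpha=\min\{\alpha_{\rm cold},\alpha_{\rm warm}\}$. In Algorithm 1, GREEDY$(\Psi,A)$ repeatedly adds to $A$ the sensor that decreases $\Psi$ the most, until $\Psi(A)=0$. It aborts if no sensor decreases $\Psi$, or if $|A|$ would exceed $\alpha k$.

```
WARM-SATURATE (F, k, τ)
c_min ← 0;  c_max ← kΔ + 1;  A_best ← ∅
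while c_max − c_min > 1 do
    c ← ⌊(c_min + c_max)/2⌋;  A ← ∅
    if α_warm ≤ α_cold then A ← GREEDY(D_c, A)
    A ← GREEDY(Φ_c, A)
    if a call aborted then c_max ← c
    else c_min ← c;  A_best ← A
return A_best
```

Algorithm 1: Saturation with a warm start.

**Theorem 6** WARM-SATURATE *has size factor $\alpha$ and uses $O\big(n\,(k')^{\tau+1}\log(k\Delta)\big)$ function evaluations. For $\tau=1$, we have $\alpha\le2+2\ln\Delta$. For every fixed $\tau\ge1$,*

$$\alpha\le\ln\Delta+\ln\min\{\Delta,k\}+(\tau-1)\ln k+O(\log\log(4k\Delta)).$$

## 5 Hardness of Improving the Size Factor

The warm start pays $\ln\Delta$ once in each phase, and one might hope to save a payment by merging the phases. Our main result shows that all three leading terms in Theorem 6 are necessary.

**Theorem 7** *Fix an integer $\tau\ge1$ and rationals $\delta>0$ and $0<\varepsilon<1$. Let*

$$\sigma=\delta+\min\{\delta,1\}+\tau-1.$$

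*Unless* NP = RP*, no randomized polynomial-time algorithm has size factor $(1-\varepsilon)\,\sigma\ln k$ on all instances with $\Delta\le k^\delta$ and $k$ sufficiently large.*

On the same instances, Theorem 6 gives the factor $(1+o(1))\,\sigma\ln k$. Taking $\tau=\delta=1$ yields:

**Corollary 8** *Unless* NP = RP*, no polynomial-time algorithm for one failure has size factor $(2-\varepsilon)\ln\Delta+O(1)$, for any fixed $\varepsilon>0$.*

To see where the constant 2 comes from, consider a Set Cover instance with about $\Delta^2$ points. We cannot simply count uncovered points, because a single set would then be worth far more than $\Delta$. Instead, we split the points at random into about $\Delta$ classes, and count only the first class in full.

Any small family that covers the first class covers almost all of every other class. The penalties for the other classes can therefore be truncated at a very low level, so low that one switch can guard one class in each of $\Delta$ copies of the instance. The cost of the switches is then shared among the copies. Truncation destroys supermodularity, but only at families that miss a point of the first class. At those families, the penalty for the first class makes up the difference.

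## 6 Extensions

### 6.1 An Unbounded Number of Failures

The running time of WARM-SATURATE is exponential in $\tau$. The next result shows that this cannot be avoided. It needs no complexity assumption.

**Theorem 9** *Let $1\le a\le\tau$, $\Delta_0\ge2$ and $k\ge4\tau$ be integers. No randomized algorithm that makes at most $\frac14\big(\frac{k}{4\tau}\big)^a$ function evaluations has size factor $(\tau+1-a)\Delta_0/24$ on all instances with $\Delta\le\Delta_0$ and $n\le k\tau\Delta_0$.*

For fixed $\tau$, the choice $a=\tau$ shows that any factor $o(\Delta)$ requires $\Omega(k^\tau)$ evaluations. The choice $a=\lceil\tau/2\rceil$ shows that the factor $(\tau+1)\Delta/48$ requires more than $\frac14(k/4\tau)^{\tau/2}$ evaluations. This is superpolynomial in $n$ when, for example, $\tau\to\infty$ and $k\ge\max\{\tau^2,\Delta_0\}$. Hence, for unbounded $\tau$, Proposition 5 is optimal up to an absolute constant.

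### 6.2 Failures Combined with Adversarial Scenarios

Krause et al. (2008) also consider the score $\min_i\min_{|B|\le\tau}F_i(A\setminus B)$ for objectives $F_1,\dots,F_m$. In this setting, let

$$\Delta=\max_s\sum_iF_i(\{s\}),\qquad D_c=\sum_i(c-F_i)_+ .$$

The function $D_c$ is still nonincreasing and supermodular, and $D_c(\emptyset)=mc\le k\Delta$ whenever $c\le\mathrm{OPT}$. The proof of Theorem 6 therefore applies unchanged, with $m$ times as many evaluations. The lower bounds already hold for $m=1$.

## 7 Related Work

### 7.1 Robust Submodular Covering

For $\tau=0$, the factor $1+\ln\Delta$ of Wolsey (1982) is asymptotically optimal (Feige, 1998; Dinur and Steurer, 2014). For $\tau=1$, the argument of Krause et al. (2008) gives $1+\ln\big(k\Delta(1+\ln(n\Delta))\big)$, and they remark that it extends to several failures. Our cold start is that extension. Orlin et al. (2018) summarize the guarantee for general $\tau$ as $1+\Theta(\log(\tau k\log n))$. Theorem 7 shows that the coefficient of $\ln k$ must in fact grow linearly with $\tau$.

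Nguyen and Thai (2021) reach a $1-\varepsilon$ fraction of the targets of $m$ objectives with size factor $O(\tau\ln(m/\varepsilon)+\tau^2\ln n)$. Their algorithms also start from a solution that ignores failures, and their Lemma 3 is the one-failure case of the telescoping bound behind our warm start. They further show that deciding feasibility takes exponentially many evaluations in $\tau$. In their paper, as in that of Krause et al., the hardness of approximation comes from having many unrelated objectives. Our lower bounds use a single objective.

### 7.2 Maximization with a Fixed Budget

Orlin et al. (2018) and Bogunovic et al. (2017) respect the budget $k$ and obtain a constant fraction of OPT when $\tau$ is small relative to $k$. These results are complementary to ours, which keep the score and relax the budget.

### 7.3 Fault-Tolerant Matroid Bases

The objectives with $\Delta=1$ are the matroid rank functions. Adjiashvili et al. (2015) give a logarithmic approximation for explicitly listed failure scenarios. Bentert et al. (2025) and Kundu et al. (2026) give parameterized algorithms, and both use the layering argument of Proposition 5.

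### 7.4 Origins of the Techniques

The sampling step in Theorem 7 is the double-sampling argument for $\varepsilon$-nets (Haussler and Welzl, 1987). Narasimhan and Bilmes (2005) make an arbitrary set function submodular by adding a large strictly submodular one. We use a local form of this idea, since our correction must vanish on all covers. Theorem 9 follows the hidden-set method for value oracles (*cf.,* Svitkina and Fleischer, 2011).

## 8 Conclusions

We determined how sensor failures change the number of extra sensors that an efficient algorithm needs. In terms of $\Delta$ alone, the optimal size factor is $\ln\Delta$ without failures, $2\ln\Delta$ with one failure, and $\Theta(\Delta)$ with any larger fixed number. When $\Delta$ and $k$ are polynomially related, a two-phase greedy algorithm attains the optimal leading constant for every fixed $\tau$.

For $\tau\ge2$, we have not determined the constant in $\Theta(\Delta)$, nor the optimal factor when $\Delta$ is unbounded but smaller than every power of $k$. Our hard objectives are also artificial. It would be useful to know which objectives from applications, such as information gain, show the same jump at the second failure.

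## A Proofs

For distinct $s,s'\notin A$, write

$$\partial g=g(A)-g(A+s)-g(A+s')+g(A+s+s').$$

A function $g$ is supermodular if and only if $\partial g\ge0$ for all such $A,s,s'$. We use two further facts.

**Fact A** (Lovász, 1983). *If $g$ and $g'$ are supermodular and $g-g'$ is nonincreasing, then $\max\{g,g'\}$ is supermodular. In particular, $g_+$ is supermodular whenever $g$ is nonincreasing and supermodular.*

**Fact B.** *Let $k,\Gamma$ be positive integers. Suppose that the integers $k\Gamma\ge x_0>x_1>\dots>x_T\ge0$ satisfy $x_i-x_{i+1}\ge x_i/k$ for all $i<T$. Then $T\le k(1+\ln\Gamma)$.*

To prove Fact B, give each integer $j\in[1,k\Gamma]$ the weight $1/\lceil j/k\rceil$. The interval $(x_{i+1},x_i]$ contains at least $\lceil x_i/k\rceil$ integers, so it has weight at least 1. The total weight is at most $k(1+\ln\Gamma)$.

### [Lemma 4]

For $A\subseteq V$, let $R=A\cap X$, and let $B=H\setminus A$ be the set of missing switches. Put $f_B=0$ if $B$ is not an address. With $\lambda=3\kappa_1+2\kappa_2$, define

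$$E(A)=\lambda(|B|-\tau)-r_B(R), \tag{A.1}$$

$$D_1(A)=\big(d(R)+\kappa_3(|B|-\tau)\big)_+,\qquad D_2(A)=E(A)_+,\qquad D_3(A)=f_B(R).$$

Let $D=D_1+D_2+D_3$ and $F=D(\emptyset)-D$. Note that $D_2(A)=0$ if $|B|\le\tau$, and that

$$D(A)=d(R)+f_B(R)\quad\text{if }|B|=\tau. \tag{A.2}$$

*The function $E$ is nonincreasing and supermodular for any $\lambda\ge\kappa_1$.* Adding an ordinary sensor cannot increase $E$, and adding a switch decreases it by at least $\lambda-\kappa_1$. For supermodularity, write $r_B(R)=\sum_j\chi_j(A)\,r_j(R)$, where $\chi_j$ is the indicator of $H_j\not\subseteq A$. The function $\chi_j$ is nonincreasing and submodular, and it depends only on switches.

If $s$ and $s'$ are both switches or both ordinary, then $\partial(\chi_jr_j)$ equals $r_j\,\partial\chi_j$ or $\chi_j\,\partial r_j$. Otherwise, it is an increment of $\chi_j$ times an increment of $r_j$. In each case it is nonpositive. Since $|B|$ is modular, $\partial E\ge0$.

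By Fact A, $D_1$ and $D_2$ are supermodular.

*The function $D$ is supermodular.* There are three cases.

1. Let $s,s'\in X$. If $B$ is not an address, then $\partial D_3=0$. If it is, then $\partial D\ge0$ by (A.2) and (S1).

2. Let $s\in X$ and $s'\in H$, and put $B'=B-s'$. Since $f_B$ is nonincreasing,
$$\partial D_3\ge f_{B'}(R+s)-f_{B'}(R).$$
So we may assume that $B'$ is an address. Then $|B|=\tau+1$, and $B$ meets at most three of the sets $H_j$, so $r_B\le\lambda$. Hence
$$\partial D_2=r_B(R+s)-r_B(R)\ge r_{B'}(R+s)-r_{B'}(R).$$
By (S2), $\partial D_2+\partial D_3\ge0$.

3. Let $s,s'\in H$. Then $\partial D_3\ge-f_{B-s}(R)-f_{B-s'}(R)\ge-2\kappa_2$, and we may assume that $B-s$ or $B-s'$ is an address. Again $|B|=\tau+1$, and $B$ meets at most three of the sets $H_j$. Thus $\partial D_2=D_2(A)\ge\lambda-3\kappa_1=2\kappa_2$.

We have $D\ge0$ and $D(V)=0$. Supermodularity then gives $D(A)-D(A+s)\ge D(V-s)-D(V)\ge0$. Hence $D$ is a deficit function, and $F$ is an objective.

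*The bound on $\Delta$.* Since $|H|\ge\tau+2$, the term $D_3$ vanishes on $\emptyset$ and on singletons. Adding one sensor changes $D_1$ by at most $\kappa_3$ and $D_2$ by at most $\lambda$.

*Feasibility.* If $F_\tau(R\cup H)=F(V)$, then deleting $\tau$ switches and applying (A.2) shows that $R$ is feasible.

Conversely, let $R$ be feasible. Delete from $R\cup H$ a set $B$ of switches and at most $\tau-|B|$ ordinary sensors, leaving $R'\subseteq R$. Then $d(R')\le\kappa_3(\tau-|B|)$, so $D_1=D_2=0$. Also $D_3=0$, because either $B$ is not an address or $R'=R$. ∎

By monotonicity, Lemma 4 has the following consequence:

$$F_\tau(A)=F(V)\quad\Longrightarrow\quad A\cap X\text{ is feasible.} \tag{A.3}$$

### [Theorem 3]

A Label Cover instance is a simple biregular bipartite graph with a relation $\pi_{uv}\subseteq\Sigma^2$ on each edge $uv$. A labeling of the vertices by $\Sigma$ satisfies an edge if the pair of labels lies in its relation. For every $\gamma>0$, there is a finite alphabet $\Sigma$ for which the following two cases are NP-hard to distinguish (Arora et al., 1998; Raz, 1998):

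- (YES) Some labeling satisfies all edges.
- (NO) No labeling satisfies more than a $\gamma$ fraction of the edges.

We may assume that the graph is regular. To achieve this, replace each vertex by as many clones as its degree, and each edge by a complete bipartite graph between the clones. Choosing a random clone of each vertex shows that the optimal fraction is unchanged.

Let $q=\lfloor(\Delta_0-2)/3\rfloor$, so that $q/4>(\Delta_0-5)/12$. Fix $\eta>0$ with $(1-2\eta)q/4>(\Delta_0-5)/12$, and take $\gamma<\eta/q^2$.

*Construction.* A *list* is a subset of $\Sigma$ with fewer than $q$ elements. Let $L$ be the number of lists. A *conflict* of an edge $uv$ is a pair of lists $(Y,Y')$ with $(Y\times Y')\cap\pi_{uv}=\emptyset$. Each edge has between 1 and $L^2$ conflicts.

Fix a constant $M$ and a coloring of $\{1,\dots,M\}^2$ with $L^2$ colors, such that every rectangle $I\times I'$ with $|I|,|I'|\ge\eta M/L$ contains all colors. Such a coloring exists for large $M$, because a random one fails with probability at most $L^2\,4^M\exp(-\eta^2M^2/L^4)$. For each edge, fix a surjection from the colors onto its conflicts.

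For each vertex $v$ and each $i\le M$, create a block $X_{v,i}$ that is a copy of $\Sigma$, with a single switch $h_{v,i}$. Let $G$ be the number of blocks. Write $R_{v,i}=R\cap X_{v,i}$, and set

$$r_{v,i}(R)=\min\{q,|R_{v,i}|\},\qquad d=0,\qquad |P|=\tau-2 .$$

For each edge $uv$ and each pair $(i,i')$, create the address $B=P\cup\{h_{u,i},h_{v,i'}\}$. Let $(Y,Y')$ be the conflict of $uv$ assigned to the color of $(i,i')$, and set

$$f_B(R)=\mathbf 1\big[R_{u,i}\subseteq Y\text{ and }R_{v,i'}\subseteq Y'\big].$$

This is the indicator that $R$ avoids a fixed set, so (S1) holds. If adding a sensor lowers $f_B$, then that sensor enters one of the two blocks while the block holds fewer than $q$ selected sensors. So $r_B$ rises by 1, and (S2) holds.

Lemma 4 gives an objective with $\Delta\le3q+2\le\Delta_0$. Let $k=2G+\tau-2$.

*YES case.* In every block $X_{v,i}$, select the label of $v$. The resulting set $R$ is feasible, and $|R\cup H|=k$. Hence $\mathrm{OPT}=F(V)$.

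*NO case.* We claim that every feasible $R$ has $|R|>(\frac12-\eta)qG$. Suppose otherwise. Call a vertex *good* if at least $\eta M$ of its blocks hold fewer than $q$ sensors of $R$. The fraction of vertices that are not good is at most

$$\frac{1/2-\eta}{1-\eta}\le\frac{1-\eta}{2}.$$

By regularity, at least an $\eta$ fraction of the edges join two good vertices.

For each good $v$, choose a list $Y_v$ that equals $R_{v,i}$ for at least $\eta M/L$ indices $i$. Let $uv$ be an edge between good vertices. If $(Y_u,Y_v)$ were a conflict, the coloring would assign it to some pair $(i,i')$ with $R_{u,i}=Y_u$ and $R_{v,i'}=Y_v$. This would contradict feasibility. So $Y_u\times Y_v$ meets $\pi_{uv}$.

Now label each good $v$ with $Y_v\neq\emptyset$ by a uniformly random element of $Y_v$, and label the other vertices arbitrarily. In expectation, this satisfies at least an $\eta/q^2>\gamma$ fraction of the edges. This contradiction proves the claim.

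For large $G$, we have $(\frac12-\eta)qG>k(\Delta_0-5)/12$. By (A.3), in the NO case no set $A$ satisfies both $F_\tau(A)=F(V)$ and $|A|\le k(\Delta_0-5)/12$. In the YES case, the assumed algorithm finds such a set. Both conditions can be checked in polynomial time, so P = NP. ∎

### [Proposition 5]

Let $\widehat F=\min\{F,k\Delta\}$. Build disjoint layers $A_0,\dots,A_\tau$, one after another. To build $A_i$, scan the sensors outside the earlier layers, and add each one that increases $\widehat F(A_i)$. By integrality, $|A_i|\le k\Delta$. Return the union $A$ of the layers.

Any set $B$ with $|B|\le\tau$ misses some layer. Every sensor outside $A$ has marginal value zero with respect to that layer, and hence with respect to $A\setminus B$. Therefore $F(A\setminus B)\ge\widehat F(A\setminus B)=\widehat F(V\setminus B)\ge\mathrm{OPT}$. ∎

### [Theorem 6]

Let $W\supseteq A$ be any set of size $k'$, padded with dummy elements if necessary. Grouping the $\tau$-subsets of $W$ by their intersection with $A$ gives

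$$\Phi_c(A)=\sum_{B\subseteq W,\ |B|=\tau}D_c(A\setminus B). \tag{A.4}$$

Thus $\Phi_c(A)=0$ implies $F_\tau(A)\ge c$. It remains to show that no call aborts when $c\le\mathrm{OPT}$. The binary search then maintains $c_{\max}>\mathrm{OPT}$, and so it ends with $c_{\min}\ge\mathrm{OPT}$.

Let $c\le\mathrm{OPT}$, and let $A^*$ be an optimal placement. If $|A|\le k'-k$, we can choose $W\supseteq A\cup A^*$. On subsets of $W\cap V$, the right side of (A.4) is nonincreasing and supermodular, and it vanishes at $A\cup A^*$. Hence some sensor of $A^*$ decreases $\Phi_c$ by at least $\Phi_c(A)/k$. The same holds for $D_c$, without any restriction on $|A|$.

We can therefore count greedy steps with Fact B. The counts below keep $|A|\le\alpha k\le(\ell-1)k=k'-k$, so by induction the restriction on $|A|$ holds before every step.

*Cold start.* We have $\Phi_c(\emptyset)=\binom{k'}{\tau}c\le k\Delta(k')^\tau$. So at most $\alpha_{\rm cold}k$ sensors are chosen.

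*Warm start.* Since $D_c(\emptyset)\le k\Delta$, the first phase returns a set $A_1=\{s_1,\dots,s_T\}$ with $D_c(A_1)=0$ and $T\le k(1+\ln\Delta)$. Let $y_i$ be the decrease in $D_c$ when $s_i$ was added, so that $\sum_iy_i=D_c(\emptyset)$.

Delete a set $B$ from $A_1$, and then put the deleted sensors back in their original order. When $s_i$ returns, $s_1,\dots,s_{i-1}$ are present, so $D_c$ decreases by at most $y_i$. Hence $D_c(A_1\setminus B)\le\sum_{s_i\in B}y_i$. By (A.4),

$$\Phi_c(A_1)\le\binom{k'-1}{\tau-1}D_c(\emptyset)\le k\Delta(k')^{\tau-1}.$$

The second phase therefore adds at most $k(1+\ln\Delta+(\tau-1)\ln k')$ sensors, for a total of at most $\alpha_{\rm warm}k$.

Finally, the binary search has $O(\log(k\Delta))$ rounds. Each round evaluates $D_c$ or $\Phi_c$ at $O(nk')$ sets, and each of these takes $O((k')^\tau)$ evaluations of $F$. ∎

### [Theorem 7]

For every $\eta>0$, it is NP-hard to approximate Set Cover within $(1-\eta)\ln N$, where $N$ is the size of the instance (Dinur and Steurer, 2014, Corollary 1.5). By duplicating points, we may assume that there are exactly $N$ points and at most $N$ sets. We take $N$ to be sufficiently large throughout. Fix $\eta>0$ so small that

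$$11\eta\sigma\le\frac{\delta\varepsilon}{2},\qquad(1-\varepsilon)\Big(1+\frac\varepsilon2+3\eta\sigma\Big)(1+2\eta)\le1-\eta. \tag{A.5}$$

Assume that an algorithm as in the theorem exists. We use it to find, with probability at least $1/3$, a cover of size at most $(1-\eta)k_0\ln N$, where $k_0$ is the optimum. This implies NP ⊆ BPP, and hence NP = RP.

We may assume that $k_0$ is known, by trying all values and keeping the smallest cover found. If $k_0\le1/\eta$, exhaustive search suffices. If $k_0\ge N^{2\eta}$, the greedy algorithm suffices, since by Fact B it uses at most $k_0(1+\ln\lceil N/k_0\rceil)$ sets. So let $1/\eta<k_0<N^{2\eta}$.

*Parameters.* Let $\mu=\min\{\delta,1\}$ and $t=N^{1/\sigma}$, and define

$$q=\lceil k_0\ln N\rceil,\qquad K=\lceil(q+2)\log_2N\rceil,\qquad C=Kq^2,$$

$$b=\lceil t^\mu\rceil,\qquad p=\lceil t\rceil,\qquad J=\lceil t^{1+\varepsilon/2-\mu}\rceil,\qquad M=Jb,\qquad w=b\binom p{\tau-1}.$$

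Then $M=\Theta(t^{1+\varepsilon/2})$ and $w=\Theta(t^{\mu+\tau-1})=\Theta(N/t^\delta)$. In particular, $p\le M$ and $w\le N$.

*Step 1: a random partition.* Assign each point independently and uniformly to one of the classes $U_1,\dots,U_w$. For a family $Y$ of sets, let $z_i(Y)$ be the number of points of $U_i$ that $Y$ leaves uncovered. With probability at least $1/2$, both of the following hold.

- **(P1)** $|U_1|\le4N/w$.
- **(P2)** If $|Y|<q$ and $z_1(Y)=0$, then $z_i(Y)\le K$ for all $i$.

Indeed, (P1) fails with probability at most $1/4$, by Markov's inequality. For (P2), fix $Y$ and $i\ne1$, and condition on $U_1\cup U_i$. A violation requires that more than $K$ points of $U_1\cup U_i$ are uncovered, and that all of them fall into $U_i$. This has probability at most $2^{-K}$. By a union bound, (P2) fails with probability at most $wN^q2^{-K}\le1/N$.

We assume (P1) and (P2) from now on. If they fail, we still stop the assumed algorithm at its polynomial time bound.

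*Step 2: truncated penalties.* Let $\phi(Y)=\big((q-|Y|)_+\big)^2$, and define

$$g_0=C\,\phi\,z_1,\qquad g_i=\phi\cdot\min\{z_i,K\}\quad(1\le i\le w).$$

These functions are nonincreasing and vanish on covers. For $i\ge1$, we have $0\le g_i\le C$. We claim that $g_0$ and all the sums $g_0+g_i$ are supermodular.

For a point $u$, let $\psi_u(Y)=\phi(Y)\cdot\mathbf 1[Y\text{ does not cover }u]$. Consider $\partial\psi_u$ at a family $Y$, for two further sets $s,s'$. It is zero if $|Y|\ge q$ or if $Y$ covers $u$. Otherwise, let $v=q-|Y|\ge1$. Then

$$\partial\psi_u=\begin{cases}v^2&\text{if both $s$ and $s'$ contain }u,\\ v^2-(v-1)^2&\text{if exactly one does},\\ v^2-2(v-1)^2+((v-2)_+)^2&\text{if neither does},\end{cases}$$

and each of these values is at least 1. Summing over $u\in U_i$ shows that $\phi z_i$ is supermodular, and hence so is $g_0$. For $g_0+g_i$, there are three cases.

1. If $|Y|\ge q$, all terms of $\partial(g_0+g_i)$ vanish.
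2. If $|Y|<q$ and $z_1(Y)>0$, then $\partial g_0\ge C$. Also $\partial g_i\ge-C$, because $g_i$ is nonincreasing with values in $[0,C]$.
3. If $|Y|<q$ and $z_1(Y)=0$, then by (P2), $g_i=\phi z_i$ on $Y$ and on all its supersets. So $\partial g_i\ge0$.

This proves the claim.

*Step 3: the switching system.* Let $X$ consist of $M$ disjoint copies of the family of sets, grouped into $J$ blocks of $b$ copies each. For $R\subseteq X$, let $R_a$ be the family selected in copy $a$. Take $|H_j|=b$ for each block, and $|P|=p$.

The addresses of block $j$ are the $w$ sets formed by one switch of $H_j$ and $\tau-1$ switches of $P$. Number them $1,\dots,w$. If $B$ is the $i$-th address of block $j$, let

$$f_B(R)=\sum_{a\text{ in block }j}g_i(R_a).$$

Furthermore, let

$$d(R)=\sum_{a=1}^Mg_0(R_a),\qquad r_j(R)=C\sum_{a\text{ in block }j}\min\{q,|R_a|\}.$$

Step 2 gives (S1). For (S2), add a set to a copy $a$ in block $j$. If $|R_a|<q$, then $r_j$ rises by $C$, and $f_B$ falls by at most $C$. Otherwise, neither changes.

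We apply Lemma 4 with $\kappa_1=bCq$, $\kappa_2=bC$ and $\kappa_3=g_0(\emptyset)=Cq^2|U_1|$. By (P1), and since $\mu\le\delta$,

$$\Delta=O(t^\delta q^5\log N),\qquad\text{so}\qquad\Delta\le t^\delta N^{11\eta}.$$

The instance has size polynomial in $N$. Let $k=Mk_0+M+p$. Then

$$t^{1+\varepsilon/2}\le k\le M(k_0+2)\le t^{1+\varepsilon/2}N^{3\eta}.$$

Since $N=t^\sigma$, the first inequality in (A.5) gives $\Delta\le k^\delta$.

*Step 4: recovering a cover.* Selecting an optimal cover in every copy gives a feasible set $R$ with $|R\cup H|=k$. Hence $\mathrm{OPT}=F(V)$.

With probability at least $2/3$, the assumed algorithm returns a set $A$ with $F_\tau(A)=F(V)$ and $|A|\le(1-\varepsilon)\sigma k\ln k$. By (A.3), $R=A\cap X$ is feasible. By averaging and (A.5), some copy $a$ satisfies

$$|R_a|\le\frac{|A|}{M}\le(1-\varepsilon)\Big(1+\frac\varepsilon2+3\eta\sigma\Big)(k_0+2)\ln N\le(1-\eta)k_0\ln N<q.$$

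So $\phi(R_a)>0$. Feasibility gives $g_i(R_a)=0$ for all $i$, and hence $z_i(R_a)=0$ for all $i$. Thus $R_a$ is a cover of the required size. ∎

### [Theorem 9]

Let $\nu=\tau+1-a$, $q=\lfloor\Delta_0/2\rfloor\ge\Delta_0/3$ and $G=k-\nu\ge3k/4$. Take a set $H$ of $G$ switches. Each switch $h$ has its own block, which consists of $q$ disjoint *classes* of $\nu$ ordinary sensors each. Then $n=G(1+q\nu)\le k\tau\Delta_0$.

Let $r_h(R)$ be the number of classes of $h$ that $R$ meets. Define $E$ by (A.1) with $\lambda=2q$. As shown in the proof of Lemma 4, $E$ is nonincreasing and supermodular.

*The hidden set.* Choose a uniformly random $a$-subset $B^*\subseteq H$, a uniformly random $h^*\in B^*$, and a uniformly random class $T^*$ of $h^*$. Let $Q=B^*\cup T^*$, so that $|Q|=\tau+1$. Define

$$\beta(A)=\mathbf 1[A\cap Q=\emptyset],\qquad D=\max\{E,\beta\},\qquad F=D(\emptyset)-D.$$

Suppose that adding $s$ to $A$ lowers $\beta$. If $s$ is a switch, then $E$ falls by at least $q\ge1$. If $s\in T^*$, then $E$ falls by 1, because $h^*$ is missing and $A$ does not meet $T^*$. So $E-\beta$ is nonincreasing, and $D$ is a deficit function by Fact A. Adding one sensor changes $D$ by at most $2q$, so $\Delta\le\Delta_0$.

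The set $H\cup T^*$ has size $k$. After any $\tau$ deletions, it has $E\le0$ and $\beta=0$. Hence $\mathrm{OPT}=F(V)$. Every set $A$ with $F_\tau(A)=F(V)$ contains $Q$, since otherwise the adversary can delete $A\cap Q$.

*Indistinguishability.* Let $F_0=E(\emptyset)-E_+$, which does not depend on $Q$. Since $G>\tau$, we have $D(\emptyset)=E(\emptyset)$. So $F(A)\ne F_0(A)$ only if $\beta(A)=1$ and $E(A)\le0$.

Write $B=H\setminus A$. Since $E(A)\ge q|B|-2q\tau$, these two conditions force $B^*\subseteq B$ and $|B|\le2\tau$. For a fixed set $A$, this has probability at most $(2\tau/G)^a\le(4\tau/k)^a$.

Fix the random bits of the algorithm, and run it on $F_0$. With probability at least $3/4$ over $Q$, all its evaluations agree with $F$, and it returns the same set $A$ on both functions. If $|A|\le k\nu\Delta_0/24$, then $A$ contains at most $k\Delta_0/24$ complete classes. The class $T^*$ is uniform among all $Gq\ge k\Delta_0/4$ classes, so $T^*\subseteq A$ with probability at most $1/6$.

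The success probability, averaged over $Q$ and the random bits, is therefore at most $1/4+1/6<2/3$. ∎
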